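# A Lagrange multiplier rule for the Rubinov subdifferential of lexicographically smooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Rubinov subdifferential of a lexicographically smooth function lies between the lexicographic subdifferential, which is too small to support a multiplier rule, and its closed convex hull, for which a rule is known. This article shows that the convex hull is unnecessary. For finite-dimensional programs with lexicographically smooth data, a Fritz John rule is established in which each function contributes one element of its Rubinov subdifferential. Any finite numbers of equality and inequality constraints and a closed convex constraint set are allowed, and no constraint qualification is imposed. The proof shows that linear independence of all choices of Rubinov subgradients keeps a system of equations solvable under small continuous perturbations, and so also yields covering and tangent-cone theorems. The results extend to continuous functions with lexicographically smooth first-order approximations.

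*Keywords:* nonsmooth analysis, Lagrange multipliers, lexicographic derivative, directed subdifferential

*MSC:* 49J52, 90C46, 47H11

## 1. Introduction

Nesterov's lexicographic derivatives [1] and the directed subdifferentials of Baier, Farkhi, and Roshchina [2, 3, 4] are both built from iterated directional derivatives. Khan [5] proved that they exist for the same locally Lipschitz functions. He also located the *Rubinov subdifferential* $\partial_{\rm R}$, which visualizes the directed subdifferential, relative to the lexicographic subdifferential $\partial_{\rm L}$:
$$\partial_{\rm L}f(x)\subset\partial_{\rm R}f(x)\subset\operatorname{cl}\operatorname{conv}\partial_{\rm L}f(x).$$
The smallest of these sets supports no multiplier rule, since it omits zero at the minimizer of the absolute-value function. The largest is the Michel–Penot subdifferential, for which Ioffe [6] proved a Fritz John rule with equality constraints. This article asks whether the nonconvex set in the middle already suffices.

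The difficulty lies in the equality constraints, for which two methods are available. Variational arguments give the rules of Clarke [7] and Mordukhovich [8]. These rules use information from points near $x$, so their subdifferentials can be enlarged by a perturbation of order $o(\|y-x\|)$. Fixed-point arguments give the rules of Halkin [9] and Ioffe [6], extended by Ye [10]. These rules ignore such perturbations, but their derivatives are single-valued or convex-valued. The Rubinov subdifferential ignores such perturbations and is nonconvex, so neither method applies directly.

The closest earlier result with a small nonconvex subdifferential is Treiman's rule for the linear generalized gradient [11]. When equality constraints are present, that rule either uses Mordukhovich's subdifferential as well or assumes pseudo-Lipschitz behavior of the perturbed feasible set. For quasidifferentiable programs, Dolgopolik [12] obtains sharp conditions of a different form under a constraint qualification. The optimality conditions for directed subdifferentials in [4] concern unconstrained problems.

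The question is answered affirmatively here, for lexicographically smooth data on $\mathbb R^n$ and any finite number of constraints. For such data, the resulting rule strictly sharpens both Ioffe's rule and the term-by-term form of Mordukhovich's rule. The main new step, Lemma 3.4, concerns a positively homogeneous, lexicographically smooth map with an isolated zero. If its components have independent subgradients, then they may be replaced, one at a time, by their lexicographic derivatives without creating new zeros. The lemma is deduced from the multiplier rule in dimension $n$, and it supplies the degree argument needed for the rule in dimension $n+1$.

Section 2 collects definitions and elementary facts. Section 3 proves the rule and compares it with earlier ones, and Section 4 discusses its scope.

## 2. Mathematical background

The closed Euclidean unit ball and the unit sphere of $\mathbb R^n$ are written $\mathcal B_n$ and $\mathcal S_{n-1}$. The space $\mathbb R^0=\{0\}$ is allowed, and $\mathcal S_{-1}=\emptyset$. The normal cone to a convex set $Q$ at $x$ is $N_Q(x)$. Functions are assumed to be defined near the point under consideration, and $f'(x;d)$ denotes the one-sided directional derivative. For the scalar-valued functions considered below, the Fréchet subdifferential and superdifferential are
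$$\partial_{\rm F}f(x)=\{a:\langle a,d\rangle\le f'(x;d)\ \ \forall d\},\qquad \partial^+_{\rm F}f(x)=-\partial_{\rm F}(-f)(x).$$

### 2.1. Lexicographic smoothness

**Definition 1** (from [1]). A map $f$ that is Lipschitz near $x\in\mathbb R^n$ is *lexicographically (L-)smooth* at $x$ if the maps
$$f^{(0)}_{x,M}:=f'(x;\cdot),\qquad f^{(k)}_{x,M}:=[f^{(k-1)}_{x,M}]'(m_{(k)};\cdot),\quad k=1,\dots,p,$$
exist for every matrix $M=[m_{(1)}\ \cdots\ m_{(p)}]\in\mathbb R^{n\times p}$ and every $p$. These maps are the *homogenizations* of $f$ at $x$. When the columns of $M$ span $\mathbb R^n$, the map $f^{(p)}_{x,M}$ is linear. For scalar-valued $f$, the gradients of these linear maps form the nonempty set $\partial_{\rm L}f(x)$.

Finite convex functions, continuously differentiable maps, and compositions of L-smooth maps are L-smooth [1]. Each homogenization $\psi$ of $f$ at $x$ is positively homogeneous, globally Lipschitz, and L-smooth everywhere. Every homogenization of $\psi$, at any point, is again a homogenization of $f$ at $x$. For fixed $M$, homogenizations depend linearly on $f$.

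It is convenient to work in a somewhat larger class.

**Definition 2.** A map $f$ is *L-approximable* at $x$ if it is continuous near $x$ and
$$f(x+d)=f(x)+\phi(d)+o(\|d\|)$$
for some positively homogeneous map $\phi$ that is L-smooth at $0$.

In this case $\phi=f'(x;\cdot)$, and the homogenizations and $\partial_{\rm L}f(x)$ are defined as before. L-smooth maps are L-approximable, since directional differentiability of a Lipschitz map implies the displayed expansion [13, Section 3.1]. So are continuous functions that are Fréchet differentiable or Hadamard quasidifferentiable at $x$.

### 2.2. The Rubinov subdifferential

For each $\ell\in\mathcal S_{n-1}$, fix a matrix $\Pi_\ell\in\mathbb R^{(n-1)\times n}$ whose rows form an orthonormal basis of $\ell^\perp$. If $f$ is L-approximable at $x$, then
$$f_\ell(u):=f'(x;\ell+\Pi_\ell^{\rm T}u)$$
is L-smooth on $\mathbb R^{n-1}$. With $\phi:=f'(x;\cdot)$, the following identity from [5] holds:
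$$\phi'(\ell;d)=[f_\ell]'(0;\Pi_\ell d)+\langle\ell,d\rangle\,\phi(\ell).\tag{1}$$
Indeed, with $\alpha:=\langle\ell,d\rangle$, one has $\phi(\ell+td)=(1+t\alpha)f_\ell\big(t\Pi_\ell d/(1+t\alpha)\big)$ for small $t\geq0$.

**Definition 3** (adapted from [2, 5]). Let a scalar-valued function $f$ be L-approximable at $x\in\mathbb R^n$. Its *Rubinov subdifferential* is $\{0\}$ if $n=0$, and otherwise is
$$\partial_{\rm R}f(x):=\partial_{\rm F}f(x)\cup\partial^+_{\rm F}f(x)\cup\bigcup_{\ell\in\mathcal S_{n-1}}\Big(\Pi_\ell^{\rm T}\partial_{\rm R}f_\ell(0)+f'(x;\ell)\,\ell\Big).$$

For $n=1$, the last union adds only the endpoints of the interval $\partial_{\rm F}f(x)\cup\partial^+_{\rm F}f(x)$. The definition therefore agrees with the usual one, which begins at $n=1$.

A one-sided version will give a sharper rule.

**Definition 4.** In the same setting, the *lower Rubinov subdifferential* is
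$$\partial^-_{\rm R}f(x):=\{a\in\mathbb R^n:\ \langle a,\cdot\rangle\le\psi\text{ for some homogenization }\psi\text{ of }f\text{ at }x\}.$$

**Lemma 2.1.** *Let a scalar-valued function $f$ be L-approximable at $x\in\mathbb R^n$.*

1. *$\partial_{\rm F}f(x)\subset\partial^-_{\rm R}f(x)$, and $\partial^-_{\rm R}(\lambda f+\langle c,\cdot\rangle)(x)=\lambda\,\partial^-_{\rm R}f(x)+c$ for $\lambda\ge0$ and $c\in\mathbb R^n$.*
2. *If $\psi$ is a homogenization of $f$ at $x$, then $\partial^-_{\rm R}\psi(y)\subset\partial^-_{\rm R}f(x)$ for every $y$.*
3. *If $a\in\partial_{\rm L}f(x)$ and $\mu\in\mathbb R$, then $\mu a\in\partial^-_{\rm R}(\mu f)(x)$.*
4. *$\partial^-_{\rm R}f(x)=\partial_{\rm F}f(x)\cup\bigcup_{\ell\in\mathcal S_{n-1}}\big(\Pi_\ell^{\rm T}\partial^-_{\rm R}f_\ell(0)+f'(x;\ell)\,\ell\big)$.*
5. *$\partial_{\rm R}f(x)=\partial^-_{\rm R}f(x)\cup\big(-\partial^-_{\rm R}(-f)(x)\big)$. Hence $\partial^-_{\rm R}(\mu f)(x)\subset\mu\,\partial_{\rm R}f(x)$ for every $\mu\in\mathbb R$.*

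*Proof.* Parts 1–3 follow from the definitions and the facts listed after Definition 1.

For part 4, set $\phi:=f'(x;\cdot)$. Since $\phi'(0;\cdot)=\phi$ and $\phi'(\beta\ell;\cdot)=\phi'(\ell;\cdot)$ for $\beta>0$, the homogenizations of $f$ at $x$ are $\phi$ and the homogenizations of $\phi$ at unit vectors. The linear minorants of $\phi$ give $\partial_{\rm F}f(x)$. Repeated differentiation of (1) yields
$$\phi^{(p)}_{\ell,M}(d)=[f_\ell]^{(p)}_{0,\Pi_\ell M}(\Pi_\ell d)+\langle\ell,d\rangle\,\phi(\ell).$$
Thus $\langle a,\cdot\rangle\le\phi^{(p)}_{\ell,M}$ if and only if $\langle a,\ell\rangle=\phi(\ell)$ and $\langle\Pi_\ell a,\cdot\rangle\le[f_\ell]^{(p)}_{0,\Pi_\ell M}$. Every matrix with $n-1$ rows has the form $\Pi_\ell M$, so part 4 follows.

Part 5 follows by induction on $n$, on comparing Definition 3 with part 4 applied to $f$ and $-f$. ∎

## 3. Main results

Consider the program
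$$\min_{y\in Q}\ f_0(y)\quad\text{subject to}\quad f_i(y)\le0\ \ (1\le i\le r),\qquad h_j(y)=0\ \ (1\le j\le m),\tag{P}$$
where $Q\subset\mathbb R^n$ is closed and convex, and $r,m\ge0$.

### 3.1. The multiplier rule

The two theorems below are proved after two lemmas.

**Theorem 3.1.** *Let $x$ be a local minimizer of (P), and suppose that each $f_i$ and $h_j$ is L-approximable at $x$. Then there exist $\lambda\in\mathbb R^{r+1}_+$ and $\mu\in\mathbb R^m$, not both zero, such that $\lambda_if_i(x)=0$ for $i\ge1$ and*
$$0\in\sum_{i=0}^r\lambda_i\,\partial^-_{\rm R}f_i(x)+\sum_{j=1}^m\partial^-_{\rm R}(\mu_jh_j)(x)+N_Q(x).\tag{2}$$
*In particular,*
$$0\in\sum_{i=0}^r\lambda_i\,\partial_{\rm R}f_i(x)+\sum_{j=1}^m\mu_j\,\partial_{\rm R}h_j(x)+N_Q(x).\tag{3}$$

Call a map $h=(h_1,\dots,h_m)$ that is L-approximable at $x$ *independent at $x$* if
$$0\in\sum_{j=1}^m\partial^-_{\rm R}(\mu_jh_j)(x)\quad\Longrightarrow\quad\mu=0.$$
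By Lemma 2.1(5), this holds whenever all choices $a_j\in\partial_{\rm R}h_j(x)$ give linearly independent vectors $a_1,\dots,a_m$. No such condition is placed on the convex hulls of these sets, which may contain zero.

**Theorem 3.2.** *Let an $\mathbb R^m$-valued map $h$ be L-approximable and independent at $x\in\mathbb R^n$, with $h(x)=0$. Set $H:=h'(x;\cdot)$.*

*(a) There exists $\varepsilon>0$ such that every continuous map $F:\mathcal B_n\to\mathbb R^m$ with $\|F-H\|\le\varepsilon$ on $\mathcal B_n$ has a zero. Moreover, $h(x+t\mathcal B_n)\supset\frac{\varepsilon t}{2}\mathcal B_m$ for all small $t>0$.*

*(b) Let $\ell\in\mathcal S_{n-1}$ satisfy $H(\ell)=0$, and let $\delta>0$. For each small $t>0$, there exists $d$ with $\|d-\ell\|\le\delta$ and $h(x+td)=0$. Hence the Bouligand tangent cone to $h^{-1}(0)$ at $x$ is $H^{-1}(0)$.*

*(c) Let $f=(f_0,\dots,f_r)$ be L-approximable at $x$, with $f(x)=0$. Suppose that no $y$ near $x$ satisfies both $h(y)=0$ and $\max_if_i(y)<0$. Then there exist $\lambda\in\mathbb R^{r+1}_+\setminus\{0\}$ and $\mu\in\mathbb R^m$ such that*
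$$0\in\partial^-_{\rm R}\big(\langle\lambda,f\rangle+\langle\mu,h\rangle\big)(x).$$

The first lemma is a sum rule. It uses the familiar device of decoupling by infimal convolution, after homogenization has ensured that the infimum is attained.

**Lemma 3.3.** *If scalar-valued functions $f$ and $g$ are L-approximable at $x$, then*
$$\partial^-_{\rm R}(f+g)(x)\subset\partial^-_{\rm R}f(x)+\partial^-_{\rm R}g(x).$$

*Proof.* By Lemma 2.1(1), it suffices to treat the element $0$ of the left-hand side. There is then a matrix $M$ for which $\phi:=f^{(p)}_{x,M}$ and $\psi:=g^{(p)}_{x,M}$ satisfy $\phi+\psi\ge0$. Among all such matrices, and all subspaces $V$ for which
$$\phi(d+v)=\phi(d)+\phi(v),\qquad\psi(d+v)=\psi(d)+\psi(v)\qquad(d\in\mathbb R^n,\ v\in V),\tag{4}$$
choose a pair $(M,V)$ with $\dim V$ maximal. The function $\phi+\psi$ is linear and nonnegative on $V$, so it vanishes there.

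Suppose that it also vanishes at some $y\notin V$. Then $\phi'(y;\cdot)+\psi'(y;\cdot)\ge0$. These two derivatives inherit (4) on $V$, and they satisfy (4) on $\mathbb Ry$ by (1). They therefore satisfy (4) on $V+\mathbb Ry$, which contradicts maximality. Hence $\phi+\psi\ge c\|\cdot\|$ on $V^\perp$ for some $c>0$.

Define
$$\nu(z):=\inf_{y\in\mathbb R^n}\big(\phi(y+z)+\psi(y)\big).$$
The expression being minimized is unchanged when an element of $V$ is added to $y$. For $y\in V^\perp$, it is at least $c\|y\|-L\|z\|$, where $L$ is a Lipschitz constant of $\phi$. Thus the infimum is attained, and $\nu$ is finite and Lipschitz.

By Rademacher's theorem, $\nu$ has a gradient $b$ at some $z$. If $y$ attains $\nu(z)$, then for every $e$,
$$\phi(y+z+e)-\phi(y+z)\ge\nu(z+e)-\nu(z),\qquad\psi(y-e)-\psi(y)\ge\nu(z+e)-\nu(z).$$
So $b\in\partial_{\rm F}\phi(y+z)$ and $-b\in\partial_{\rm F}\psi(y)$. Lemma 2.1(1, 2) gives $b\in\partial^-_{\rm R}f(x)$ and $-b\in\partial^-_{\rm R}g(x)$. ∎

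The second lemma uses the fact that the Rubinov subdifferential of a homogeneous function at the origin contains its subgradients at all other points. Independence therefore survives when one component is translated and the others are held fixed.

**Lemma 3.4.** *Suppose that Theorem 3.2(c) holds in a given dimension $n\ge1$, for all $m$ and $r$. Let $G:\mathbb R^n\to\mathbb R^m$ be positively homogeneous, L-smooth and independent at $0$, and suppose that $G^{-1}(0)=\{0\}$. Choose any $a_j\in\partial_{\rm L}G_j(0)$, and let $A$ be the matrix with rows $a_1^{\rm T},\dots,a_m^{\rm T}$. Then $m=n$, the matrix $A$ is invertible, and $G$ and $A$ are homotopic as maps $\mathcal S_{n-1}\to\mathbb R^n\setminus\{0\}$.*

*Proof.* Write $a:=a_m$, and define closed cones
$$Z:=\{v:G_1(v)=\dots=G_{m-1}(v)=0\},\qquad Z_\sigma:=\{v\in Z:\sigma G_m(v)\ge0\},\quad\sigma=\pm1.$$
Since $G^{-1}(0)=\{0\}$, there is $c>0$ such that $\sigma G_m(v)\ge c\|v\|$ on $Z_\sigma$. In particular, $Z_\sigma$ coincides with $Z$ near each nonzero point of $Z_\sigma$.

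*Step 1. Let $g$ be either $\sigma\langle a,\cdot\rangle$ or $\sigma G_m(z+\cdot)$, where $z\in\mathbb R^n$. Then $g$ has no nonzero minimizer on $Z_\sigma$.*

Such a minimizer $v$ would be a local minimizer of $g$ on $Z$. By Lemma 2.1(2), the map $(G_1,\dots,G_{m-1})$ is independent at $v$. Apply Theorem 3.2(c) at $v$ with $r=0$ and $f_0=g-g(v)$, and then apply Lemma 3.3. This gives $\lambda>0$ and $\mu_1,\dots,\mu_{m-1}$ such that
$$0\in\partial^-_{\rm R}(\lambda g)(v)+\sum_{j<m}\partial^-_{\rm R}(\mu_jG_j)(v).$$
For either choice of $g$, Lemma 2.1(2, 3) places the right-hand side inside
$$\partial^-_{\rm R}(\lambda\sigma G_m)(0)+\sum_{j<m}\partial^-_{\rm R}(\mu_jG_j)(0).$$
This contradicts the independence of $G$.

*Step 2. The functions $G_m$ and $\langle a,\cdot\rangle$ have the same strict sign on $Z\setminus\{0\}$.*

Let $L$ be a Lipschitz constant of $G_m$. For fixed $z$ and all $v\in Z_\sigma$,
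$$\sigma G_m(z+v)\ge c\|v\|-L\|z\|.$$
Hence $\sigma G_m(z+\cdot)$ attains its minimum on $Z_\sigma$, and by Step 1 it does so at $0$. The function $\psi:=\sigma G_m$ therefore satisfies
$$\psi(z+v)\ge\psi(z)\qquad(z\in\mathbb R^n,\ v\in Z_\sigma).\tag{5}$$

Since $Z_\sigma$ is a cone, (5) gives $\psi(y+tz+tv)\ge\psi(y+tz)$ for all $y$ and all $t>0$. Thus (5) passes from $\psi$ to $\psi'(y;\cdot)$, and so to every homogenization of $\psi$. One of these is $\sigma\langle a,\cdot\rangle$, which is consequently nonnegative on $Z_\sigma$. A nonzero point of $Z_\sigma$ at which it vanished would be a minimizer, and Step 1 excludes this.

*Step 3. The components can be replaced successively.*

By Step 2, none of the maps
$$\big(G_1,\dots,G_{m-1},\ (1-s)G_m+s\langle a,\cdot\rangle\big),\qquad 0\le s\le1,$$
vanishes on $\mathcal S_{n-1}$. The map with $s=1$ is independent at $0$ by Lemma 2.1(3), so it satisfies all the hypotheses placed on $G$.

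Applying the same argument to each remaining component gives a homotopy from $G$ to $A$ without zeros on $\mathcal S_{n-1}$. In particular, $A$ is injective. The linear map $A$ is also independent at $0$, which means that its rows are linearly independent. So $m=n$ and $A$ is invertible. ∎

*Proof of Theorem 3.2.* The proof is by induction on $n$, for all $m$ and $r$ at once. If $n=0$, then independence forces $m=0$, and all three claims are trivial. Let $n\ge1$, and assume the theorem in dimension $n-1$. The claims are established in the order (b), (c), (a).

*Claim (b).* Let $H(\ell)=0$ with $\ell\in\mathcal S_{n-1}$, and let $\delta>0$. The map $h_\ell$ is L-smooth on $\mathbb R^{n-1}$ and vanishes at $0$. Lemma 2.1(4) gives
$$\Pi_\ell^{\rm T}\,\partial^-_{\rm R}\big(\mu_j(h_j)_\ell\big)(0)\subset\partial^-_{\rm R}(\mu_jh_j)(x),$$
so $h_\ell$ is independent at $0$. Let $\varepsilon'$ be the constant that claim (a) in dimension $n-1$ provides for $h_\ell$. Choose $0<s\le\min\{\delta,1\}$ such that
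$$\|s^{-1}h_\ell(su)-[h_\ell]'(0;u)\|\le\varepsilon'/2\qquad(u\in\mathcal B_{n-1}),$$
and set $D:=\ell+s\Pi_\ell^{\rm T}\mathcal B_{n-1}$. Applying (a) to the map $u\mapsto s^{-1}F(\ell+s\Pi_\ell^{\rm T}u)$ shows that
$$\text{every continuous }F:D\to\mathbb R^m\text{ with }\|F-H\|\le\varepsilon's/2\text{ on }D\text{ has a zero.}\tag{6}$$

For small $t>0$, statement (6) applies to $F(d):=h(x+td)/t$. This proves the first assertion of (b), and shows that every zero of $H$ is a tangent direction. The reverse inclusion follows from the expansion in Definition 2.

*Claim (c).* Set $\phi_i:=f_i'(x;\cdot)$. First,
$$\text{no }d\text{ satisfies both }H(d)=0\text{ and }\max_i\phi_i(d)<0.\tag{7}$$
Otherwise $d$ may be taken to be a unit vector, and all the $\phi_i$ are negative on a closed ball around it. For small $t>0$, claim (b) gives $\tilde d$ in this ball with $h(x+t\tilde d)=0$. Definition 2 gives $f_i(x+t\tilde d)<0$ for all $i$, contrary to hypothesis.

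Two cases now arise. Suppose first that some $\ell\in\mathcal S_{n-1}$ satisfies $H(\ell)=0$ and $\max_i\phi_i(\ell)\le0$. By (7), the set $I:=\{i:\phi_i(\ell)=0\}$ is nonempty, and the system
$$h_\ell(u)=0,\qquad(f_i)_\ell(u)<0\quad(i\in I)$$
has no solution near $0\in\mathbb R^{n-1}$. As shown above, $h_\ell$ is independent at $0$. Claim (c) in dimension $n-1$ therefore provides multipliers $(\lambda_i)_{i\in I}\ne0$ and $\mu$. Set $\lambda_i:=0$ for $i\notin I$, and let $\Lambda:=\langle\lambda,f\rangle+\langle\mu,h\rangle$. Then $0\in\partial^-_{\rm R}\Lambda_\ell(0)$ and $\Lambda'(x;\ell)=0$, so $0\in\partial^-_{\rm R}\Lambda(x)$ by Lemma 2.1(4).

Suppose next that no such $\ell$ exists. Consider a quadratic penalty in the manner of McShane [14]:
$$P(d):=\sum_{i=0}^r\max\{\phi_i(d)+1,0\}^2+\|H(d)\|^2.$$
This function majorizes $\sum_i\max\{\phi_i,0\}^2+\|H\|^2$, which is homogeneous of degree two and positive on $\mathcal S_{n-1}$. So $P$ has a global minimizer $y$, and $P(y)>0$ by (7). Set
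$$\lambda_i:=\max\{\phi_i(y)+1,0\},\qquad\mu:=H(y).$$
Then $(\lambda,\mu)\ne0$, and for every $d$,
$$0\le\tfrac12P'(y;d)=\sum_i\lambda_i\phi_i'(y;d)+\langle\mu,H'(y;d)\rangle.$$
The right-hand side is a homogenization of $\Lambda:=\langle\lambda,f\rangle+\langle\mu,h\rangle$ at $x$. Thus $0\in\partial^-_{\rm R}\Lambda(x)$. If $\lambda$ were zero, then Lemma 3.3 would contradict the independence of $h$.

*Claim (a).* Suppose that $H$ vanishes at a unit vector. Take $D\subset2\mathcal B_n$ as in (6), and set $\varepsilon:=\varepsilon's/4$. If $F$ is continuous and within $\varepsilon$ of $H$ on $\mathcal B_n$, then (6) applies to $d\mapsto2F(d/2)$. Hence $F$ has a zero.

Otherwise $H^{-1}(0)=\{0\}$. The map $H$ is independent at $0$, and (c) has been proved in dimension $n$, so Lemma 3.4 applies. Thus $m=n$, and the Brouwer degree of $H$ on $\mathcal B_n$ with respect to $0$ is $\pm1$. Choose $0<\varepsilon<\min_{\mathcal S_{n-1}}\|H\|$. Every continuous map within $\varepsilon$ of $H$ on $\mathcal B_n$ has the same degree, and so has a zero.

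In either case, the covering assertion follows by taking $F(d):=(h(x+td)-w)/t$, where $\|w\|\le\varepsilon t/2$ and $t$ is small. This completes the induction. ∎

*Proof of Theorem 3.1.* Inclusion (3) follows from (2) by Lemma 2.1(5).

Suppose first that $Q=\mathbb R^n$. If $h$ is not independent at $x$, then (2) holds with $\lambda=0$ and some $\mu\ne0$. If $h$ is independent at $x$, apply Theorem 3.2(c) to $f_0-f_0(x)$ and the active inequality constraints. Its hypothesis holds because the inactive constraints remain negative near $x$. Lemma 3.3 then gives (2).

For general $Q$, choose $y_0$ in its relative interior and an orthonormal basis $b_1,\dots,b_q$ of $(Q-y_0)^\perp$. Let $\gamma$ be the gauge of the closed convex neighborhood $(Q-y_0)+\operatorname{span}\{b_k\}$ of $0$. The function $g:=\gamma(\cdot-y_0)-1$ is finite and convex, $g(y_0)=-1$, and
$$Q=\{y:\ g(y)\le0,\ \ \langle b_k,y-x\rangle=0\ \ (1\le k\le q)\}.$$
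If $\psi$ is sublinear, then $\psi'(y;\cdot)$ is sublinear and at most $\psi$. Every homogenization of $g$ at $x$ is therefore at most $g'(x;\cdot)$, and $\partial^-_{\rm R}g(x)$ is the convex subdifferential.

Apply the case already proved with these constraints in place of $Q$. Their contribution to the multiplier rule is
$$v=\tau c+\sum_k\theta_kb_k,\qquad\tau\ge0,\quad\tau g(x)=0,\quad c\in\partial^-_{\rm R}g(x),$$
and $(\lambda,\mu,\tau,\theta)\ne0$. For $y\in Q$, one has $\langle v,y-x\rangle\le\tau g(y)\le0$. Thus $v\in N_Q(x)$, and (2) holds.

If $(\lambda,\mu)=0$, then $v=0$. Taking $y=y_0$ gives $\tau=0$, and then $\theta=0$, a contradiction. ∎

### 3.2. Relating the rule to earlier multiplier rules

Theorem 3.1 transfers to every subdifferential that contains the Fréchet subdifferential and does not grow under homogenization. A requirement of the latter kind is among Nesterov's axioms [1].

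**Corollary 3.5.** *Suppose that sets $\partial f(x)$ are defined whenever a scalar-valued function $f$ is L-smooth at $x$, and that*
$$\partial_{\rm F}f(x)\subset\partial f(x),\qquad\partial[f'(x;\cdot)](y)\subset\partial f(x)\quad\text{for all }y.\tag{8}$$
*Then $\partial^-_{\rm R}f(x)\subset\partial f(x)$, so (2) holds for L-smooth data with $\partial$ in place of $\partial^-_{\rm R}$. This applies to the Michel–Penot subdifferential, to Mordukhovich's limiting subdifferential, and to their intersection.*

*Proof.* If $\langle a,\cdot\rangle\le\psi$ for a homogenization $\psi$ of $f$ at $x$, then $a\in\partial_{\rm F}\psi(0)\subset\partial\psi(0)$. Iterating (8) gives $a\in\partial f(x)$.

Both named subdifferentials contain the Fréchet subdifferential. For the limiting subdifferential, the second inclusion in (8) follows from [15, Proposition 6.27] applied to the epigraph of $f$. That proposition states that limiting normals to the tangent cone of a locally closed set are limiting normals to the set at the base point.

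For the Michel–Penot subdifferential, write $\phi:=f'(x;\cdot)$. Its support function is
$$f^\diamond(x;v)=\sup_z\big(\phi(z+v)-\phi(z)\big).$$
The bound $\phi(y+tz+tv)-\phi(y+tz)\le tf^\diamond(x;v)$ gives $\phi^\diamond(y;v)\le f^\diamond(x;v)$, which is the required inclusion. Finally, (8) is preserved under intersections. ∎

The improvement over these rules is strict.

**Example 3.6.** On $\mathbb R^3$, minimize $y_3$ subject to
$$h(y):=\max\{|y_1|-|y_2|-y_3^2,\,0\}+\min\{|y_1|-|y_2|+y_3^2,\,0\}=0.$$
Here $h'(0;d)=|d_1|-|d_2|$, and $\partial_{\rm R}h(0)$ is the relative boundary of the square $[-1,1]^2\times\{0\}$. At the origin, (3) forces both multipliers to vanish. Theorem 3.1 therefore shows that the origin is not a local minimizer.

The Michel–Penot subdifferential of $h$ at the origin is the full square, so it contains zero. The limiting subdifferential also contains zero, because $h$ vanishes near each point $(0,0,t)$ with $t\ne0$. The Fritz John conditions of Clarke, Ioffe, and Mordukhovich thus all hold at the origin. The same local constancy shows that $h$ is not metrically regular around the origin.

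Theorem 3.2(c) subdifferentiates the Lagrangian as a whole, whereas Theorem 3.1 treats its terms separately. The final example shows that the former conclusion can fail without independence. Its mechanism is topological; a related obstruction to combining different kinds of tangent cone was found by Bressan [16].

**Example 3.7.** Let $\eta:\mathbb C^2\to\mathbb C\times\mathbb R\cong\mathbb R^3$ be the homogeneous Hopf map
$$\eta(q,w):=\frac{(2q\bar w,\ |q|^2-|w|^2)}{\|(q,w)\|},\qquad\eta(0):=0.$$
It is Lipschitz and surjective, and it is a smooth submersion away from $0$. It satisfies $\|\eta(p)\|=\|p\|$ and $\eta(e^{i\theta}p)=\eta(p)$. For $z=(u,v,w)\in\mathbb R\times\mathbb R\times\mathbb C$ and $t\in\mathbb R$, define
$$\Phi(z):=(|u|-|v|-|w|+iv,\ w),\qquad h(z,t):=\eta\big(\Phi(z)-(t^3,0)\big).$$
The map $h$ is L-smooth, and it vanishes exactly when $v=w=0$ and $|u|=t^3$. So the origin minimizes $f_0(z,t):=t$ subject to $h=0$. The directional derivative of $h$ at the origin is $G:=\eta\circ\Phi$, which does not involve $t$.

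Every homogenization of $G$ at $0$ is surjective. For $G$ itself, this holds because the range of $\Phi$ contains all $(q,w)$ with $q$ real and nonnegative. Any other homogenization is a homogenization of $G$ at some $z\ne0$. With $p:=\Phi(z)\ne0$, it has the form $J\eta(p)\circ\Psi$, where $J\eta(p)$ is the Jacobian,
$$\Psi(d_1,d_2,d_3)=\big(\alpha(d_1)-\beta(d_2)-\gamma(d_3)+id_2,\ d_3\big),$$
and $\alpha,\beta,\gamma$ are homogenizations of $|\cdot|$ at $u,v,w$.

If $u\ne0$, then $\Psi$ is surjective. If $u=0$, then $\alpha$ takes every nonnegative value, so the range of $\Psi$ contains the set on which
$$\chi(q',w'):=\operatorname{Re}q'+\beta(\operatorname{Im}q')+\gamma(w')$$
is nonnegative. Choose $\tau=\pm1$ with $\beta(\tau)=1$ and $\tau v=|v|$. The vector $e:=-\tau ip$ lies in $\ker J\eta(p)$, and $\chi(e)=2|v|+|w|>0$. For any $p'$, the vector $p'+Te$ therefore lies in the range of $\Psi$ when $T$ is large. Thus $J\eta(p)\circ\Psi$ is surjective in both cases.

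It follows that every homogenization of $(f_0,h)$ at the origin maps onto $\mathbb R^4$. For $(\lambda,\mu)\ne0$, every homogenization of the Lagrangian then takes both signs. By Lemma 2.1(5),
$$0\notin\partial_{\rm R}\big(\lambda f_0+\langle\mu,h\rangle\big)(0)\qquad\text{for all }(\lambda,\mu)\ne0.$$

## 4. Conclusion

For finite-dimensional programs with L-approximable data and a closed convex constraint set, Theorem 3.1 gives a Fritz John rule that depends only on the directional derivatives at the minimizer and requires neither convex hulls nor closures. Theorem 3.2 shows that independence of Rubinov subgradients plays the role of the classical rank condition for any finite number of such equations.

The argument uses both of the descriptions that Khan [5] showed to be equivalent. The recursion defining the directed subdifferential lowers the dimension, and lexicographic derivatives provide the linear maps in Lemma 3.4. Both steps require iterated directional derivatives. No corresponding claim is made here for arbitrary Lipschitz functions, for infinite-dimensional spaces, or for nonconvex constraint sets $Q$.
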